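\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example}{Example}
\numberwithin{equation}{section}

\def\NN{\mathbb N}
\def\ZZ{\mathbb Z}
\def\QQ{\mathbb Q}
\def\FF{\mathbb F}
\def\cA{\mathcal A}
\def\cE{\mathcal E}
\def\<#1>{\langle#1\rangle}
\DeclareMathOperator{\lm}{lm}
\DeclareMathOperator{\mon}{mon}
\floatname{algorithm}{Procedure}

\begin{document}

\title{Monomials in right ideals with few generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The monomials in a finitely generated right ideal of a free algebra can be enumerated by Gr\"obner basis methods, but the enumeration need not stop.
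We ask how far the number of generators alone, with no bound on their degrees, controls this set of monomials.
We show that it is a regular language for two generators over every field, and for three generators in characteristic zero.
With at least two indeterminates these bounds are sharp, except over algebraic extensions of finite fields, where regularity always holds.
Over the rationals, we give a terminating algorithm that computes a finite automaton for the monomials when there are at most three generators, and we prove that the existence of a monomial is undecidable for five generators in two indeterminates.
Decidability for four generators is left open.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Suppose that linear operators $A_1,\dots,A_n$, acting from the right, and a vector $\xi$ satisfy $r$ identities $\xi f_i(A_1,\dots,A_n)=0$, where $f_1,\dots,f_r$ are noncommutative polynomials.
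Which products of the operators are then forced to annihilate $\xi$?
They are given by the monomials in the right ideal $I_\rho=(f_1,\dots,f_r)_\rho$ of the free algebra $K\<X>$.
In their work on automated proofs of operator statements, Hofstadler, Raab, and Regensburger~\cite[Section~5]{HRR} introduced the right ideal $\mon(I_\rho)$ generated by these monomials, the \emph{monomial part} of $I_\rho$.
They showed how to enumerate a Gr\"obner basis of it by elimination, extending a method for commutative polynomials~\cite{SST00,Mil16}.

The commutative method terminates, whereas the noncommutative one need not.
Two generators already show the difficulties.
The monomial part of $(x-1,y)_\rho$ needs all the generators $x^ky$ with $k\in\NN$.
In characteristic zero, the monomial part of
\[
 \bigl((x-1)^2,\ (Nx-N+1)y\bigr)_\rho,\qquad N\in\NN,
\]
is generated by $x^Ny$, so the degrees of the input do not tell us how long to wait for a first monomial.
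Still, both answers have a simple finite description.
This leads to the question studied here: \emph{for how many generators is the monomial part always described by a finite automaton, and when can this automaton be computed?}

Following La Scala~\cite{LaS17}, we call a monomial right ideal \emph{regular} if its monomials form a regular language.
The first part of the question has a complete answer, which depends on the field.

\begin{theorem}\label{thm regular}
Let $K$ be a field, let $X$ be finite with $|X|\geq 2$, and let $r\geq1$.
Then, the following are equivalent.
\begin{enumerate}
\item Every right ideal of $K\<X>$ generated by $r$ polynomials has a regular monomial part.
\item $r\leq2$, or $r=3$ and $K$ has characteristic zero, or $K$ is algebraic over a finite field.
\end{enumerate}
\end{theorem}

Over $\QQ$, the positive part is effective, and two more generators make even the existence of a monomial undecidable.

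\begin{theorem}\label{thm algorithm}
Let $K=\QQ$.
\begin{enumerate}
\item There is an algorithm that, given a finite set $X$ and $f_1,f_2,f_3\in\QQ\<X>$, computes a finite automaton accepting exactly the monomials in $(f_1,f_2,f_3)_\rho$.
\item There is no algorithm that, given $f_1,\dots,f_5\in\QQ\<x,y>$, decides whether $(f_1,\dots,f_5)_\rho$ contains a monomial.
\end{enumerate}
\end{theorem}

For right ideals of finite codimension $d$, the question is a classical one about products of $d\times d$ matrices (see e.g.~\cite{BR11} for the correspondence).
By the Schreier--Lewin formula~\cite{Lew69}, such an ideal needs $(|X|-1)d+1$ generators, so that three generators only allow $d\leq2$ if $|X|\geq2$.
The substance of our positive results therefore lies in infinite codimension.
In Section~\ref{sec automata}, we replace the matrices by partially defined linear maps.
The number of generators bounds neither the number of these maps nor the dimension of the space on which they act.
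What it measures exactly is the linear dependence among their domains.

Section~\ref{sec three} contains the main argument.
We show that, for $r\leq3$, the question about arbitrary products of these maps reduces to finitely many questions about powers of a single matrix, namely when an orbit meets a subspace of dimension at most $r-1$.
Over $\QQ$, this \emph{orbit problem} was solved by Kannan and Lipton~\cite{KL86} for a target point and by Chonev, Ouaknine, and Worrell~\cite{COW16} for target spaces of dimension at most three; see~\cite{BV26} for recent work on it.
These are the closest earlier decidability results that we know of.
In our setting, they concern monomials of the form $x^ky$, and we use~\cite{COW16} as a subroutine.

The examples showing that Theorem~\ref{thm regular} is sharp are given in Section~\ref{sec nonregular}, and five generators are treated in Section~\ref{sec five}.
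Undecidability for \emph{some} number of generators is a consequence of known results on matrix products, going back to Paterson~\cite{Pat70}.
For instance, a direct translation of the zero reachability problem for five $3\times3$ matrices~\cite{CHHN14} gives fifteen generators.
To get down to five, we start from Neary's binary tag systems~\cite{Nea15}.
For comparison, the search for short polynomials in commutative ideals becomes undecidable with trinomials~\cite{BHK26}.
We were not able to settle decidability for four generators.

\section{Preliminaries and notation}

Throughout, $X$ is a finite nonempty set and $\<X>$ is the free monoid over $X$.
Its elements are called \emph{monomials} or \emph{words}, and the empty word is $1$.
We write $|w|$ for the length of $w$ and $|w|_x$ for the number of occurrences of the letter $x$.
As in~\cite{HRR}, right ideals carry a subscript $\rho$.
We set
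\[
 L(I_\rho)\coloneqq I_\rho\cap\<X>,
\]
so that $L(I_\rho)$ is a $K$-basis of $\mon(I_\rho)$.
Whenever we say that something can be computed, we assume that $K$ is a computable field.

A \emph{rational expression} combines finitely many languages by union, product, and star.
We use the standard effective closure properties of regular languages, and Kleene's theorem in the following form.
If the edges of a finite directed graph are labelled by languages, then the words read along the paths between two given vertices are described by a computable rational expression in the labels and finite languages.

We fix a degree lexicographic ordering on $\<X>$.
Right reducing $r$ generators of $I_\rho$ against each other yields a right Gr\"obner basis $G$ with $|G|\leq r$, see~\cite[Proposition~4.4.4]{Xiu12} or~\cite[Lemma~2.1]{HRR}.
A monomial is \emph{normal} if it has no prefix in the set $\lm(G)$ of leading monomials.
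The normal monomials form a basis of the right module $M=K\<X>/I_\rho$.
For $0\neq u\in M$, let $\lm(u)$ be the largest normal monomial occurring in $u$.
A finite-dimensional subspace $V\subseteq M$ has exactly $\dim V$ leading monomials.
Since reduction only produces smaller monomials, we have for $w\in\<X>$
\begin{equation}\label{eq lm}
 \lm(u)w\text{ is normal}\quad\Longrightarrow\quad uw\neq0\text{ and }\lm(uw)=\lm(u)w.
\end{equation}

Let $A$ be an endomorphism of a finite-dimensional space $V$, let $u\in V$, and let $Y\subseteq V$ be a subspace.
We call
\[
 O(u,A,Y)\coloneqq\{k\in\NN\mid uA^k\in Y\}
\]
an \emph{orbit set} and, for a word $\pi$, we call $\{\pi^k\mid k\in O(u,A,Y)\}$ an \emph{orbit language}.
The \emph{dimension} of either is $\dim Y$.

\begin{lemma}\label{lemma orbit}
If $K$ has characteristic zero, every orbit language is regular.
If $K=\QQ$ and the dimension is at most three, a finite automaton for it can be computed.
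\end{lemma}

\begin{proof}
An orbit set is the common zero set of the linear recurrence sequences $k\mapsto\lambda(uA^k)$, where $\lambda$ runs through finitely many linear forms defining $Y$.
In characteristic zero, each of these zero sets is ultimately periodic by the Skolem--Mahler--Lech theorem~\cite{Lec53}.
This gives the first claim.

Consequently, there are $k_0\geq0$ and $m\geq1$ such that each of the sets $O(uA^j,A^m,Y)$ with $k_0\leq j<k_0+m$ is empty or equal to $\NN$.
Over $\QQ$, emptiness is decidable for $\dim Y\leq3$ and arbitrary $\dim V$ by~\cite[Theorem~2.2]{COW16}.
Equality with $\NN$ can be checked on the first $\dim V$ exponents by the Cayley--Hamilton theorem.
Hence, a search finds such $k_0$ and $m$, and it remains to test the exponents below $k_0$.
\end{proof}

The next lemma allows us to build examples with as many indeterminates as we like.

\begin{lemma}\label{lemma alphabet}
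Let $|X'|\geq2$.
From a right ideal $I_\rho\subseteq K\<X>$ with $r$ generators, one can compute a right ideal $J_\rho\subseteq K\<X'>$ with $r$ generators such that $L(J_\rho)$ is empty if and only if $L(I_\rho)$ is, and $L(J_\rho)$ is regular only if $L(I_\rho)$ is.
\end{lemma}

\begin{proof}
Write $X=\{x_1,\dots,x_n\}$, take distinct $x,y\in X'$, and let $\sigma$ be the substitution $x_i\mapsto y^{i-1}x$.
Let $J_\rho$ be generated by the images of the generators of $I_\rho$.
Every word over $X'$ is uniquely of the form $\sigma(w)s$, where $s$ has no prefix in $\sigma(X)$.
Hence, $J_\rho=\bigoplus_s\sigma(I_\rho)s$, and $\sigma(w)s\in J_\rho$ if and only if $w\in I_\rho$.
This proves the first claim and shows that $L(I_\rho)=\sigma^{-1}(L(J_\rho))$, which proves the second.
\end{proof}

\section{Partial linear automata}\label{sec automata}

In this section, we translate the number of generators of a right ideal into linear algebra.
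The field $K$ is arbitrary.

\begin{definition}
A \emph{partial linear automaton} $\cA$ consists of a finite-dimensional vector space $V$, a vector $v\in V$, and, for each $x\in X$, a subspace $D_x\subseteq V$ with a linear map $D_x\to V$, $u\mapsto u\cdot x$.
Its \emph{excess} is the dimension of the kernel of the summation map $\bigoplus_xD_x\to V$, that is,
\[
 e(\cA)\coloneqq\sum_{x\in X}\dim D_x-\dim\sum_{x\in X}D_x.
\]
\end{definition}

By composition, each word $w$ gives a linear map $u\mapsto u\cdot w$, defined on a subspace of $V$.
We say that $u$ \emph{admits} $w$ if $u\cdot w$ is defined, and that $w$ \emph{kills} $u$ if moreover $u\cdot w=0$.
A subspace admits $w$, or is killed by $w$, if this holds for all its vectors.
A vector killed by some word is \emph{mortal}.
The words killing $v$ form the language $L(\cA)$.
Since $0$ admits every word, $L(\cA)$ is closed under right multiplication.

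\begin{theorem}\label{thm dictionary}
Let $r\geq1$ and $L\subseteq\<X>$.
Then, the following are equivalent.
\begin{enumerate}
\item $L=L(I_\rho)$ for a right ideal $I_\rho$ with at most $r$ generators.
\item $L=L(\cA)$ for a partial linear automaton with $e(\cA)\leq r-1$.
\end{enumerate}
Moreover, each description can be computed from the other.
\end{theorem}

The proof needs a version of the count behind the Schreier--Lewin formula that applies to subspaces instead of modules.
For a subspace $V$ of $M=K\<X>/I_\rho$, we write $D_x(V)\coloneqq\{u\in V\mid ux\in V\}$.

\begin{lemma}\label{lemma count}
Let $I_\rho\neq K\<X>$ have $r$ generators and let $V\subseteq M$ be a finite-dimensional subspace containing the class $\overline1$.
Then,
\[
 \sum_{x\in X}\dim D_x(V)\leq\dim V+r-1.
\]
\end{lemma}

\begin{proof}
The left-hand side counts the pairs $(w,x)$ with $w=\lm(u)$ for some nonzero $u\in D_x(V)$.
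If $wx$ is normal, then $wx=\lm(ux)\in\lm(V)\setminus\{1\}$ by~\eqref{eq lm}.
Otherwise, $wx\in\lm(G)$, because $w$ is normal.
The map $(w,x)\mapsto wx$ is injective, $1\in\lm(V)$, and $|G|\leq r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm dictionary}]
The language $\<X>$ is given by $(1)_\rho$ and by $V=0$.
The empty language is given by $(0)_\rho$ and by $V=K$, $v=1$, $D_x=0$.
Both automata have excess $0$.
In particular, we may assume $I_\rho\neq K\<X>$ and $v\neq0$, respectively.

$(1)\Rightarrow(2)$.
Let $Z$ be the set of all $u\in M$ with $uw=0$ for some word $w$.
Let $\delta\geq0$ bound the degrees of the elements of $G$, and let $V_0$ be spanned by the normal monomials of length at most $\delta$.
If $u\notin V_0$, then $|\lm(u)|>\delta$, and so $\lm(u)w$ is normal for all $w$.
By~\eqref{eq lm}, this shows $Z\subseteq V_0$.
Now, put
\[
 V_{i+1}\coloneqq K\overline1+\sum_{x\in X}D_x(V_i)\subseteq V_i.
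\]
For each $u\in Z$, there is a letter $x$ with $ux\in Z$.
By induction, all $V_i$ contain $Z$.
The chain stops at a space $V$ with $V=K\overline1+\sum_xD_x(V)$.

Let $\cA$ be given by $V$, $v=\overline1$, and right multiplication by $x$ on $D_x=D_x(V)$.
If $w\in I_\rho$, the classes of all prefixes of $w$ lie in $Z\subseteq V$, so $v$ admits $w$.
Hence, $L(\cA)=L(I_\rho)$.
If $v\notin\sum_xD_x$, this language is empty.
Otherwise, $V=\sum_xD_x$, and Lemma~\ref{lemma count} gives $e(\cA)\leq r-1$.

$(2)\Rightarrow(1)$.
Put $v_1=v$.
As long as possible, choose a letter $a_j$ and a vector $u_j\in D_{a_j}$ in the span of $v_1,\dots,v_{j-1}$ such that $v_j\coloneqq u_j\cdot a_j$ lies outside this span.
This ends with a basis $v_1,\dots,v_d$ of a subspace $V'$ such that each $x$ maps $D_x'\coloneqq D_x\cap V'$ into $V'$.
Define a linear map $\lambda\colon V'\to K\<X>$ recursively by $\lambda(v_1)=1$ and $\lambda(v_j)=\lambda(u_j)a_j$.
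Let $I_\rho$ be generated by the image of
\[
 \Phi\colon\bigoplus_xD_x'\to K\<X>,\qquad
 (u_x)_x\mapsto\sum_x\bigl(\lambda(u_x)x-\lambda(u_x\cdot x)\bigr).
\]
The summation map $\bigoplus_xD_x'\to V'$ has a kernel of dimension at most $e(\cA)$, so the domain of $\Phi$ has dimension at most $d+r-1$.
The kernel of $\Phi$ contains the elements $u_j\in D_{a_j}'$ for $j=2,\dots,d$.
They are independent in the direct sum, since $(u_x)_x\mapsto\sum_xu_x\cdot x$ sends them to $v_2,\dots,v_d$.
Thus, $I_\rho$ has at most $r$ generators.
By induction on $|w|$, we have $w\equiv\lambda(v\cdot w)$ modulo $I_\rho$ whenever $v$ admits $w$.
Hence, $L(\cA)\subseteq L(I_\rho)$.

For the other inclusion, extend each partial map to an endomorphism $A_x$ of $V$, and put $C=\bigoplus_xV/D_x$.
We make $V\oplus(C\otimes K\<X>)$ a right $K\<X>$-module by right multiplication on the second summand and by
\[
 ux\coloneqq uA_x+(u+D_x)\otimes1\qquad(u\in V).
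\]
This action extends the partial maps.
It follows that $v\lambda(u)=u$ for all $u\in V'$, and therefore $vI_\rho=0$.
Suppose that $v$ does not admit $w$.
Then, $w=w'xw''$ with $u=v\cdot w'\notin D_x$.
The component of $vw$ in $C\otimes w''$ is $(u+D_x)\otimes w''\neq0$, because later letters only contribute shorter monomials.
So, every $w\in L(I_\rho)$ is admitted by $v$, and then $v\cdot w=vw=0$.
\end{proof}

For $x\neq y$, a vector $u\in D_x\cap D_y$ gives an element of the kernel of the summation map, with entries $u$ at $x$ and $-u$ at $y$.
In this way, the excess limits the set of vectors at which there is a choice between two letters.
For two generators, this observation determines the shape of the monomial part.
By a \emph{line} and a \emph{plane}, we mean subspaces of dimension one and two.

\begin{corollary}\label{cor two}
If $I_\rho$ has at most two generators, then $\mon(I_\rho)$ is generated either by at most two monomials or by a set $\{w\pi^kw'\mid k\in\NN\}$ with $w,\pi,w'\in\<X>$.
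In particular, it is regular.
\end{corollary}

\begin{proof}
Take an automaton of excess at most one for $L(I_\rho)$.
If no nonzero vector admits two letters, there is at most one word that kills $v$ while none of its proper prefixes does.
Otherwise, $P=D_a\cap D_b$ is a line for one pair of letters $a\neq b$, and all other pairs of domains intersect in $0$.
For each vector, there is then at most one word that maps it into $P$ while none of its proper prefixes does.
Denote this word, if it exists, by $w$ for $v$ and by $w_c$ for a generator of $P\cdot c$, where $c\in\{a,b\}$.

If $w$ does not exist, then $\mon(I_\rho)=0$.
If $v\cdot w=0$, then $w$ generates $\mon(I_\rho)$.
In the remaining case, each of the at most two words $cw_c$ maps $P$ either onto $P$ or to $0$.
The minimal generators consist of $w$, followed by any number of words of the first kind and then one word of the second kind.
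\end{proof}

\begin{corollary}\label{cor finite}
If $K$ is algebraic over a finite field, every finitely generated right ideal has a regular monomial part.
\end{corollary}

\begin{proof}
The coefficients of the generators lie in a finite subfield $K_0$.
Applying a $K_0$-linear projection $K\to K_0$ to coefficients shows that we get the same monomials over $K_0$ as over $K$.
A partial linear automaton over $K_0$ has only finitely many vectors, and these serve as the states of a finite automaton.
\end{proof}

\section{Three generators}\label{sec three}

With three generators, there can be a whole plane of vectors admitting two letters, and infinitely many lines of this plane can occur on the way from $v$ to $0$.
The argument of Corollary~\ref{cor two} then breaks down.
We prove the following structure theorem instead.
In view of Corollary~\ref{cor finite}, we assume in this section that $K$ is infinite.

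\begin{theorem}\label{thm structure}
Let $K$ be infinite and let $I_\rho\subseteq K\<X>$ have $r$ generators, where $1\leq r\leq3$.
Then, $L(I_\rho)$ is given by a rational expression in finite languages and orbit languages of dimension at most $r-1$.
The expression can be computed, given a test for emptiness of orbit sets of dimension at most $r-1$.
\end{theorem}

We fix an automaton $\cA$ for $L(I_\rho)$ with excess $e\leq r-1\leq2$.
The plan is to attach an ultimately periodic infinite word to each relevant line, in such a way that leaving this word always leads back to one of finitely many subspaces of dimension at most one.

A \emph{route} is an infinite word $\eta=w\pi\pi\pi\cdots=w\pi^\omega$ with $\pi\neq1$.
Its prefix of length $k$ is denoted by $\eta_k$.
A subspace $Y$ \emph{admits} $\eta$ if it admits all $\eta_k$, and it \emph{survives} $\eta$ if in addition $\dim Y\cdot\eta_k=\dim Y$ for all $k$.
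A word that is not a prefix of $\eta$ has the form $\eta_kxw'$, where $x$ differs from the letter $y$ following $\eta_k$ in $\eta$.
We say that it \emph{branches off} after $k$ letters.
If a vector $u$ admits both the word and the route, then
\begin{equation}\label{eq branch}
 u\cdot\eta_k\in D_x\cap D_y.
\end{equation}

Let $S$ be the set of vectors that admit words of every length.
It contains all mortal vectors.
The following lemma works with finite unions of subspaces, a tool used for weighted automata by Bell and Smertnig~\cite{BS21}.

\begin{lemma}\label{lemma routes}
One can compute subspaces $W_1,\dots,W_s$ with $S=W_1\cup\dots\cup W_s$.
Every subspace contained in $S$ admits a route, and such a route can be computed.
\end{lemma}

\begin{proof}
The set $S_k$ of vectors admitting some word of length $k$ is a finite union of subspaces, and
\[
 S_{k+1}=\bigcup_{x\in X}\{u\in D_x\mid u\cdot x\in S_k\}\subseteq S_k.
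\]
These sets are Zariski closed, so $S_{k+1}=S_k$ for some $k$.
By the recursion, $S=S_k$.
Since $K$ is infinite, a subspace contained in a finite union of subspaces lies in one of them.
This allows us to test whether $S_{k+1}=S_k$.
Applied to
\[
 W_i\subseteq S=\bigcup_{x,j}\{u\in D_x\mid u\cdot x\in W_j\},
\]
it also gives, for each $i$, a letter $x$ and an index $j$ with $W_i\subseteq D_x$ and $W_i\cdot x\subseteq W_j$.
Fix one such choice for each $i$.
Following these choices from any $W_i$ spells a route admitted by $W_i$, and each subspace of $S$ lies in some $W_i$.
\end{proof}

\begin{lemma}\label{lemma survive}
Let $Y$ admit a route $\eta$.
One can decide whether $Y$ survives $\eta$.
If it does, one can compute finitely many pairs $(U,\theta)$, each consisting of a subspace and a route that it survives, such that for every $k\in\NN$ one of the pairs satisfies
\[
 Y\cdot\eta_k\subseteq U\quad\text{and}\quad\eta=\eta_k\theta.
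\]
\end{lemma}

\begin{proof}
Let $\eta=w\pi^\omega$ and $d=\dim V$.
The word $\pi$ induces an endomorphism of $E=\sum_{j\geq0}Y\cdot w\pi^j$, and the terms with $j\leq d$ suffice in this sum.
By Fitting's lemma, $\pi$ acts bijectively on $U_0=E\cdot\pi^d$.
Hence, $U_0$ survives $\pi^\omega$, and $U_0\cdot\pi'$ survives $\pi''\pi^\omega$ for each factorization $\pi=\pi'\pi''$.
These pairs cover all $k\geq k_0\coloneqq|w\pi^d|$.
In particular, $Y$ survives $\eta$ if and only if $\dim Y\cdot\eta_{k_0}=\dim Y$.
In that case, we add for each $k<k_0$ the pair formed by $Y\cdot\eta_k$ and the rest of $\eta$.
\end{proof}

\begin{definition}
An \emph{exit} is a pair $(Y,w)$ of a subspace $Y$ with $\dim Y\leq e$ and a word $w$ admitted by $Y$ such that $\dim Y\cdot w\leq1$.
\end{definition}

The next proposition is the key step.
Its point is that one finite set of exits works for all lines.

\begin{proposition}\label{prop exits}
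One can compute a finite set $\cE$ of exits, all with nonempty words, such that every line $t\subseteq S$ admits a route $\eta$ with the following property.
\begin{itemize}
\item[$(*)$] Every word killing $t$ has a prefix $\eta_k$ with $t\cdot\eta_k=0$, or a prefix $\eta_kw$ with $(Y,w)\in\cE$ and $t\cdot\eta_k\subseteq Y$.
\end{itemize}
Such a route can be computed from $t$, given a test for emptiness of orbit sets of dimension at most $e$.
\end{proposition}

Orbit sets enter as follows.
For a line $t=Ku$ admitting $\eta=w\pi^\omega$ and a subspace $Y$, put
\[
 \Pi(t,\eta,Y)\coloneqq\{\eta_k\mid k\in\NN,\ t\cdot\eta_k\subseteq Y\}.
\]
Each prefix of $\eta$ of length at least $|w|$ has the form $w\pi'(\pi''\pi')^j$ with $\pi=\pi'\pi''$.
Hence, $\Pi(t,\eta,Y)$ is the union of a computable finite set and the finitely many languages
\begin{equation}\label{eq prefixes}
 w\pi'\,\{(\pi''\pi')^j\mid j\in O(u\cdot w\pi',A,Y)\},
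\end{equation}
where $A$ is any endomorphism of $V$ extending the partial map given by $\pi''\pi'$.

The main case of Proposition~\ref{prop exits} is that $P=D_a\cap D_b$ is a plane for two letters $a\neq b$.
We assume this for the next two lemmas.
Then, $e=2$, and $P$ accounts for the whole kernel of the summation map.
So, $D_x\cap D_y=0$ for all other pairs of distinct letters.
In particular, the vector in~\eqref{eq branch} always lies in $P$, and a nonzero vector of $P$ admits no letters besides $a$ and $b$.
We call $c\in\{a,b\}$ \emph{persistent} if $P$ survives some route starting with $c$.

\begin{lemma}\label{lemma nonpersistent}
One can decide whether $c\in\{a,b\}$ is persistent and, if so, compute a route witnessing this.
If $c$ is not persistent, one can compute a finite set $\cE_c$ of exits with nonempty words such that every word that starts with $c$ and kills a nonzero $u\in P$ has a prefix $w$ with $(Y,w)\in\cE_c$ and $u\in Y$.
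\end{lemma}

\begin{proof}
If $P\cdot c\not\subseteq S$, then $c$ is not persistent.
The spaces $\{u\in P\mid u\cdot c\in W_i\}$ are then proper subspaces of $P$.
Paired with the word $c$, they form the required exits, since mortal vectors lie in $S$.

If $P\cdot c\subseteq S$, Lemma~\ref{lemma routes} gives a route $\eta$ that starts with $c$ and is admitted by $P$.
We test by Lemma~\ref{lemma survive} whether $P$ survives $\eta$, in which case we are done.
Otherwise, let $k\geq1$ be minimal with $\dim P\cdot\eta_k\leq1$.
If $P\cdot\eta_j=P$ for some $0<j<k$, then $P$ survives $(\eta_j)^\omega$, and we are done again.
In the remaining case,
\[
 Y_j\coloneqq\{u\in P\mid u\cdot\eta_j\in P\}\qquad(0<j<k)
\]
are proper subspaces of $P$.
Let $\cE_c$ consist of $(P,\eta_k)$ and all $(Y_j,c)$.

Consider a word that starts with $c$ and kills a nonzero $u\in P$.
It is not a proper prefix of $\eta_k$, as these act injectively on $P$.
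So, it either has the prefix $\eta_k$, or it branches off after $j$ letters with $0<j<k$, in which case $u\in Y_j$ by~\eqref{eq branch}.
Likewise, a route that starts with $c$ and is admitted by all of $P$ must have the prefix $\eta_k$, since branching off earlier would force $Y_j=P$.
Hence, $c$ is not persistent in this case.
\end{proof}

Two persistent letters can generate a free semigroup of invertible maps of $P$.
This does not affect $L(\cA)$, because no nonzero vector of $P$ can then reach $0$.

\begin{lemma}\label{lemma both}
If both $a$ and $b$ are persistent, then no nonzero vector of $P$ is mortal.
\end{lemma}

\begin{proof}
Otherwise, let $w$ be a shortest word killing some nonzero $u\in P$.
Its first letter is $a$ or $b$, so $P$ survives a route $\eta$ with the same first letter.
Then, $w$ is not a prefix of $\eta$, and it branches off after $k\geq1$ letters.
By~\eqref{eq branch}, $u\cdot\eta_k$ is a nonzero vector of $P$, and it is killed by a shorter word.
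\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop exits}]
All intersections $D_x\cap D_y$ with $x\neq y$ have dimension at most $e$.
If they all have dimension at most one, let $\cE$ consist of the pairs $(D_x\cap D_y,x)$.
By~\eqref{eq branch}, any route admitted by $t$ satisfies $(*)$.

Now, let $P=D_a\cap D_b$ be a plane.
We first treat the lines $t\subseteq P\cap S$.
If both letters are persistent, take $\cE=\emptyset$.
If neither is, take $\cE=\cE_a\cup\cE_b$.
In these two cases, any route admitted by $t$ satisfies $(*)$, by Lemma~\ref{lemma both} and by Lemma~\ref{lemma nonpersistent} (with $k=0$ in $(*)$), respectively.

Suppose that $a$ is persistent and $b$ is not.
Let $\eta$ be a route that $P$ survives, and take the pairs $(U,\theta)$ from Lemma~\ref{lemma survive} for $P$ and $\eta$.
If $\theta$ starts with $b$, then $P\not\subseteq U$, for otherwise $P$ would survive $\theta$ and $b$ would be persistent.
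Therefore,
\[
 \cE\coloneqq\cE_b\cup\{(U\cap P,a)\mid(U,\theta)\text{ is one of the pairs and }\theta\text{ starts with }b\}
\]
is a set of exits.
Consider a word killing a line $t\subseteq P$.
As $P$ survives $\eta$, this word branches off, say as $\eta_kxw'$, and $t\cdot\eta_k$ is a line in $P$.
If $x=b$, Lemma~\ref{lemma nonpersistent} applies to $t\cdot\eta_k$ and the word $xw'$.
If $x=a$, then $\eta$ continues with $b$, so $t\cdot\eta_k\subseteq U\cap P$ for a pair whose route starts with $b$.
In both cases, we obtain a prefix as in $(*)$.

Finally, let $t\subseteq S$ be an arbitrary line and let $\zeta$ be a route that it admits.
Using~\eqref{eq prefixes}, we test whether $\Pi(t,\zeta,P)$ is empty.
Any word killing $t$ has a prefix in this set: either it is a prefix of $\zeta$ and maps $t$ to $0\subseteq P$, or~\eqref{eq branch} applies.
So, if the set is empty, $\zeta$ satisfies $(*)$ vacuously.
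Otherwise, every word killing $t$ starts with its shortest element $\zeta_k$.
If $t\cdot\zeta_k=0$, we again take $\zeta$.
If not, $t\cdot\zeta_k$ is a line in $P\cap S$, and we take $\zeta_k$ followed by the route found above for that line.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm structure}]
We enlarge $\cE$ to a set $\cE'$ by adding the exit $(0,1)$ and, for every $(Y,w)\in\cE$, the exit $(Y_0,w)$ with $Y_0=\{u\in Y\mid u\cdot w=0\}$.
Let $\Gamma$ be the finite graph whose vertices are the subspaces $Kv$ and $Y\cdot w$ for $(Y,w)\in\cE'$.
For each vertex $t$ that is a line in $S$, choose a route $\eta^t$ satisfying $(*)$.
For each $(Y,w)\in\cE'$, draw an edge from $t$ to $Y\cdot w$ with label $\Pi(t,\eta^t,Y)\,w$.
We claim that a word kills a vertex $t$ if and only if it has a prefix that can be read along a path from $t$ to $0$.

Every word in the label of an edge from $t$ to $t'$ maps $t$ into $t'$, which proves one direction.
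For the other, we use induction on the length of a word killing $t$.
If $t=0$, the empty path suffices.
Otherwise, $t$ is a line in $S$, and we apply $(*)$ with $\eta=\eta^t$.
In the first case of $(*)$, we use the edge given by $(0,1)$.
In the second case, the word has a nonempty prefix $\eta_kw$ with $t\cdot\eta_k\subseteq Y$.
If this prefix kills $t$, we use the edge given by $(Y_0,w)$.
If not, then $t\cdot\eta_kw=Y\cdot w$, since the right-hand side has dimension at most one.
We follow the edge given by $(Y,w)$ and apply the induction hypothesis to the rest of the word.

Thus, $L(I_\rho)=L_\Gamma\<X>$, where $L_\Gamma$ is the set of words read along paths from $Kv$ to $0$.
The theorem follows from~\eqref{eq prefixes} and Kleene's theorem.
\end{proof}

\begin{corollary}\label{cor three}
Let $K$ have characteristic zero and let $I_\rho$ have at most three generators.
Then, $\mon(I_\rho)$ is regular, and $K\<X>/\mon(I_\rho)$ has a rational Hilbert series.
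If $K=\QQ$, one can compute a finite automaton for $L(I_\rho)$ and this series, and one can decide whether $\mon(I_\rho)$ is zero and whether it is finitely generated.
\end{corollary}

\begin{proof}
Theorem~\ref{thm structure} and Lemma~\ref{lemma orbit} give the automaton.
The Hilbert series counts the words in the complement of $L(I_\rho)$, see also~\cite[Theorem~4.5]{LaS17}.
The minimal monomial generators form the regular language $L(I_\rho)\setminus L(I_\rho)X$, which can be tested for emptiness and finiteness.
\end{proof}

This proves the first part of Theorem~\ref{thm algorithm}.
The steps are collected in Procedure~\ref{proc}, which terminates on every input.

\begin{algorithm}
\caption{Finite automaton for $\mon(I_\rho)$}\label{proc}
\begin{algorithmic}[1]
\REQUIRE at most three generators of a right ideal $I_\rho\subseteq\QQ\<X>$
\ENSURE a finite automaton accepting $L(I_\rho)$
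\STATE $\cA\leftarrow$ a partial linear automaton for $L(I_\rho)$ of excess at most $2$ (Theorem~\ref{thm dictionary})
\STATE compute $S$ (Lemma~\ref{lemma routes}) and $\cE$ (Proposition~\ref{prop exits})
\STATE compute $\cE'$, the routes $\eta^t$, and the graph $\Gamma$
\STATE replace each edge label by a finite automaton, using \eqref{eq prefixes} and Lemma~\ref{lemma orbit}
\RETURN the resulting automaton for $L_\Gamma\<X>$
\end{algorithmic}
\end{algorithm}

\begin{example}
Consider $I_\rho=(x^2-3x+2,\ y+7,\ xy+6)_\rho\subseteq\QQ\<x,y>$.
It corresponds to the automaton with $V=D_x=D_y=\QQ^2$, $v=(1,1)$, and
\[
 (\alpha,\beta)\cdot x=(\alpha,2\beta),\qquad(\alpha,\beta)\cdot y=(\beta-8\alpha)\,v.
\]
The mortal vectors $v\cdot x^k$ span infinitely many lines in the plane $P=V$.
The letter $x$ is persistent with route $x^\omega$, while $y$ is not and gives the single exit $(P,y)$.
The graph $\Gamma$ has the vertices $\QQ v$ and $0$.
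Its edges with nonempty labels are a loop at $\QQ v$ labelled $x^*y$ and an edge to $0$ labelled $x^3y$.
Hence, $L(I_\rho)=(x^*y)^*x^3y\<x,y>$.
\end{example}

\begin{remark}
The orbit problem cannot be avoided.
Given $u$, $A$, and $Y$, let $v=u$, let $x$ act as $A$ on $D_x=V$, and let $y$ map $D_y=Y$ to $0$.
This automaton has excess $\dim Y$, and its language is empty if and only if $O(u,A,Y)$ is.
Conversely, emptiness of a rational expression depends only on which of its constituents are empty.
So, for $r\in\{2,3\}$ and every infinite computable field, the existence of a monomial in right ideals with $r$ generators is Turing equivalent to the orbit problem for targets of dimension at most $r-1$.
\end{remark}

\section{Non-regular monomial parts}\label{sec nonregular}

We now show that the bounds in Corollaries~\ref{cor two} and~\ref{cor three} are optimal.
The first construction rests on Lech's counterexample to the Skolem--Mahler--Lech theorem in positive characteristic~\cite{Lec53}.

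\begin{proposition}\label{prop char p}
Let $K$ have characteristic $p>0$ and let $\tau\in K$ be transcendental over $\FF_p$.
For $f=(x-1)(x-\tau)(x-1-\tau)$ and $I_\rho=(f,\ xy,\ x^py)_\rho\subseteq K\<x,y>$, we have
\[
 \mon(I_\rho)=\bigl(x^{p^j}y\mid j\in\NN\bigr)_\rho.
\]
This right ideal is not regular.
\end{proposition}

\begin{proof}
Sorting monomials by what follows their first $y$, we get
\[
 I_\rho=fK[x]\oplus\bigoplus_{w\in\<x,y>}\bigl(fK[x]+Kx+Kx^p\bigr)yw.
\]
The first summand contains no monomial.
Evaluation at $1$, $\tau$, $1+\tau$ identifies $K[x]/(f)$ with $K^3$.
The images of $x$ and $x^p$ span the plane in which the third coordinate is the sum of the other two.
So, $x^kyw\in I_\rho$ if and only if $(1+\tau)^k=1+\tau^k$, that is, if and only if $k$ is a power of $p$.
The powers of $p$ do not form an ultimately periodic set, so $L(I_\rho)\cap x^*y$ is not regular.
\end{proof}

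In characteristic zero, a fourth generator provides the way to $0$ that is missing in Lemma~\ref{lemma both}.

\begin{proposition}\label{prop char 0}
Let $K$ have characteristic zero and let
\[
 I_\rho=\bigl((x-1)(x-2),\ (x-1)(y-1),\ x+y-2,\ (x-2)z\bigr)_\rho\subseteq K\<x,y,z>.
\]
Then, $L(I_\rho)$ is not context-free, and in particular not regular.
\end{proposition}

\begin{proof}
Take $V=D_x=D_y=K^2$ and $v=(1,1)$, with $(\alpha,\beta)\cdot x=(\alpha,2\beta)$ and $(\alpha,\beta)\cdot y=(\alpha,\beta-\alpha)$.
Let $z$ map $D_z=K(1,0)$ to $0$.
The construction in the proof of Theorem~\ref{thm dictionary}, with $v_2=v\cdot x$, gives $\lambda(0,1)=x-1$ and $\lambda(1,0)=2-x$, and it yields exactly $I_\rho$.
Since $v\cdot x^ky^l=(1,2^k-l)$, we get
\[
 L(I_\rho)\cap x^*y^*z=\{x^ky^{2^k}z\mid k\in\NN\}.
\]
This language is not context-free by the pumping lemma, and context-free languages are closed under intersection with regular ones.
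\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm regular}]
Corollaries~\ref{cor two}, \ref{cor finite}, and~\ref{cor three} give $(2)\Rightarrow(1)$.
If $(2)$ fails, then either $K$ has characteristic zero and $r\geq4$, or $K$ contains an element transcendental over $\FF_p$ and $r\geq3$.
Propositions~\ref{prop char 0} and~\ref{prop char p} provide counterexamples to $(1)$, and Lemma~\ref{lemma alphabet} transfers them to $K\<X>$.
\end{proof}

\section{Five generators}\label{sec five}

Two invertible maps on $\QQ^3$, together with a letter that is defined on one line and kills it, form an automaton of excess $4$.
In this section, we encode a halting problem in such automata.

A \emph{binary tag system} consists of an integer $\beta\geq1$ and two words $h_0,h_1$ over $\{0,1\}$.
It transforms a word $q=s_1\dots s_n$ with $n\geq\beta$ into $q^+=s_{\beta+1}\dots s_nh_{s_1}$.
It \emph{halts} on $q$ if iterating this step leads to a word of length less than $\beta$.

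\begin{theorem}\label{thm neary}
Given a binary tag system with $h_0=0$ and $|h_1|\geq2$, and a word $q$, it is undecidable whether the system halts on $q$.
\end{theorem}

\begin{proof}
See~\cite{Nea15}.
\end{proof}

As in Neary's reduction to the Post correspondence problem~\cite{Nea15}, we compare the symbols that are read with those that are written.
As in Paterson's encoding~\cite{Pat70}, we use three coordinates: a reading position, a writing position, and a difference.
The additional difficulty is to manage with two matrices.
For this, we add a periodic pattern of binary digits to the symbols of $q$.
A symbol $1$ at the start of a block of $\beta$ symbols then creates new nonzero digits.
At any other place, it only causes a carry, which does not change what is written.

We fix a tag system as in Theorem~\ref{thm neary} and set
\[
 \ell=|h_1|,\quad N=2\beta(\ell+1),\quad B=2^N,\quad\kappa=2\beta(\ell-1),\quad\Delta=2^{\kappa+1}-2.
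\]
For a word over $\{0,1\}$, let $[s_1\dots s_n]\coloneqq\sum_is_iB^{i-1}$.
For $w\in\<x,y>$, define the integers
\[
 \chi(w)\coloneqq(-1)^{|w|_x}2^{(\ell+1)|w|_y},\qquad
 \nu(w)\coloneqq\sum_{w=w'yw''}2^{|w'|},\qquad
 \varphi(w)\coloneqq\sum_{w=w'yw''}\chi(w'),
\]
where the sums run over the occurrences of $y$ in $w$.
So, $\nu(w)$ is the value of $w$ as a binary numeral with $x=0$, $y=1$, and lowest digit first.
We have
\begin{equation}\label{eq cocycle}
 \nu(ww')=\nu(w)+2^{|w|}\nu(w'),\qquad\varphi(ww')=\varphi(w)+\chi(w)\varphi(w').
\end{equation}
Let $R_0,R_1,T_0,T_1$ be the words of length $N$ obtained by appending powers of $x$ to
\[
 x^{\kappa+2}y^{\beta+1},\qquad xy^\kappa xy^{\beta+1},\qquad xy,\qquad x^{\kappa+1}y,
\]
respectively.
This is possible because $\kappa+\beta+3\leq N$.
The \emph{block} of $s_1\dots s_\beta$ is the word $R_{s_1}T_{s_2}\cdots T_{s_\beta}$ of length $\beta N$.
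We put $\mu\coloneqq\nu(R_0T_0^{\beta-1})$, and we write $\ZZ_{(2)}$ for the ring of rational numbers with odd denominator.

\begin{lemma}\label{lemma blocks}
One can compute $\gamma_1,\gamma_2\in\ZZ_{(2)}$ such that, with $\psi\coloneqq\gamma_1\varphi+\gamma_2(\chi-1)$, the block $E$ of every word $s_1\dots s_\beta$ satisfies
\[
 \nu(E)=\mu+\Delta[s_1\dots s_\beta],\qquad\chi(E)=B^{|h_{s_1}|},\qquad\psi(E)=\Delta[h_{s_1}].
\]
\end{lemma}

\begin{proof}
The first identity follows from $\nu(R_1)-\nu(R_0)=\nu(T_1)-\nu(T_0)=\Delta$.
For the second, note that $|E|_y=2\beta+s_1\kappa=2\beta|h_{s_1}|$ and that $|E|_x$ is even.

Since $\kappa$ is even, we have $\varphi(T_0)=\varphi(T_1)=-1$.
Also, $\chi(T_0)=\chi(T_1)$.
By~\eqref{eq cocycle}, $\varphi(E)$ therefore depends only on $s_1$, and we denote it by $\varphi_{s_1}$.
Modulo $4$, only the first $y$ in $E$ contributes to $\varphi(E)$, so $\varphi_0\equiv1$ and $\varphi_1\equiv-1$.
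The third identity amounts to the linear system
\[
 \gamma_1\varphi_s+\gamma_2\bigl(B^{|h_s|}-1\bigr)=\Delta[h_s]\qquad(s=0,1).
\]
Its determinant is congruent to $2$ modulo $4$, and its right-hand sides are even.
By Cramer's rule, it has a solution in $\ZZ_{(2)}$.
\end{proof}

The map $\psi$ takes values in $\ZZ_{(2)}$ and satisfies $\psi(ww')=\psi(w)+\chi(w)\psi(w')$.
Together with~\eqref{eq cocycle}, this shows that
\begin{equation}\label{eq action}
 (u_1,u_2,u_3)\cdot w\coloneqq\bigl(2^{|w|}u_1,\ \chi(w)u_2,\ u_3-\nu(w)u_1+\psi(w)u_2\bigr)
\end{equation}
is a right action of $\<x,y>$ on $\QQ^3$ by invertible linear maps.
We encode a word $q$ over $\{0,1\}$ by the vector
\[
 c(q)\coloneqq\bigl(1,\ B^{|q|},\ m+\Delta[q]\bigr),\qquad\text{where }m\coloneqq\frac{\mu}{1-B^\beta}\in\ZZ_{(2)}.
\]

\begin{lemma}\label{lemma simulation}
The tag system halts on $q$ if and only if $c(q)\cdot w\in\QQ\,c(q')$ for some $w\in\<x,y>$ and some word $q'$ with $|q'|<\beta$.
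\end{lemma}

\begin{proof}
Let $q=s_1\dots s_n$ with $n\geq\beta$, let $E$ be the block of $s_1\dots s_\beta$, and put $h=h_{s_1}$.
We have $m-\mu=B^\beta m$ and $[q]-[s_1\dots s_\beta]+B^n[h]=B^\beta[q^+]$.
So, Lemma~\ref{lemma blocks} gives
\begin{equation}\label{eq step}
 c(q)\cdot E=B^\beta c(q^+).
\end{equation}
If the system halts on $q$, we obtain $w$ by concatenating blocks.

Suppose that the converse fails.
Choose $q$, $q'$, and $w$ with $|w|$ minimal such that the system does not halt on $q$, while $|q'|<\beta$ and $c(q)\cdot w\in\QQ\,c(q')$.
Then, $|q|\geq\beta$ and $|q^+|\geq\beta$, and we keep the notation from above.
The first coordinates show that $c(q)\cdot w=2^{|w|}c(q')$.
The other two coordinates give
\begin{gather}
 |w|=N(n-|q'|)+(\ell+1)|w|_y,\label{eq second}\\
 m+\Delta[q]-\nu(w)+B^n\psi(w)=2^{|w|}\bigl(m+\Delta[q']\bigr).\label{eq third}
\end{gather}
Let $j=\min(|w|,\beta N)$.
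Reducing~\eqref{eq third} modulo $2^j$ in $\ZZ_{(2)}$ yields
\[
 \nu(w)\equiv m+\Delta[q]\equiv\mu+\Delta[s_1\dots s_\beta]=\nu(E).
\]
Hence, $w$ and $E$ agree in their first $j$ letters.

If $|w|\geq\beta N$, then $w=Ew'$.
By~\eqref{eq step}, the words $q^+$, $q'$, and $w'$ contradict the minimality of $|w|$.
So, $w$ is a proper prefix of $E$.
By~\eqref{eq second}, we have $|w|\geq N$, and thus $w$ starts with $R_{s_1}$.
Consequently, $|w|_y\geq2\beta|h|-(\beta-1)>2\beta(|h|-1)$.
Using~\eqref{eq second} once more, we arrive at
\[
 |w|>N(n-\beta+1)+N(|h|-1)=N|q^+|\geq\beta N,
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{thm algorithm}]
Let a tag system and a word $q$ be given.
For each of the finitely many words $q'$ with $|q'|<\beta$, consider the automaton with $V=D_x=D_y=\QQ^3$, $v=c(q)$, the action~\eqref{eq action}, and a third letter $z$ that maps $D_z=\QQ\,c(q')$ to $0$.
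Its excess is $3+3+1-3=4$.
As $x$ and $y$ act invertibly, its language is nonempty if and only if $c(q)\cdot w\in D_z$ for some $w\in\<x,y>$.
By Theorem~\ref{thm dictionary} and Lemma~\ref{lemma alphabet}, we can compute five polynomials in two indeterminates whose right ideal contains a monomial in exactly this case.
By Lemma~\ref{lemma simulation}, an algorithm for five generators, applied once for each $q'$, would decide whether the tag system halts on $q$.
This contradicts Theorem~\ref{thm neary}.
\end{proof}

Whether the existence of a monomial is decidable for four generators over $\QQ$ is not answered by our methods.
By Theorem~\ref{thm dictionary}, the question whether some product of $k$ given invertible $2\times2$ matrices maps one given line to another is a question about a right ideal with $2k$ generators.
The closely related mortality problem for finite sets of $2\times2$ integer matrices was recently shown to be undecidable~\cite{QSDL26}.
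An algorithm for four generators would have to decide the case $k=2$, whose status we do not know.

\end{document}
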